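\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crllr}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Weak Recovery in the Sparse Two-Community Block Model\\ with Markovian Labels: from Chains to Ferromagnetic Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic block model with two symmetric communities, constant mean degree $d$ and contrast $\lambda\in(-1,1)$, when the labels of the nodes are dependent. Let $B$ be the sum of the squared correlations between one label and all the labels, averaged over the nodes. If the labels follow a zero-field ferromagnetic Ising model, on any graph and at any temperature, we prove that weak recovery is impossible when $d\lambda^2B\le 1$. For any law of the labels, we give a polynomial-time algorithm when $d\lambda^2B>1$, provided that this inequality already holds with a bounded number of known correlations per node.

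The two bounds meet for the symmetric two-state Markov Stochastic Block Model, whose threshold is $d\lambda^2=(1-\theta^2)/(1+\theta^2)$, with $\theta$ the second eigenvalue of the chain. They also meet for labels inherited along a binary genealogy, and for the Ising model on a box of $\mathbb Z^D$ at every temperature. The impossibility result rests on an entropy inequality for ferromagnets and on a formula for the mutual information between the graph and the labels. This formula holds for every sign-symmetric law under which Lipschitz functions concentrate.
\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) is the reference model for networks with communities, and its sparse regime is understood in great detail when the nodes draw their communities independently. In many data sets they do not. The nodes may be successive positions of an animal, cells of a tumor or sites of an image, and their communities are then tied together by time, ancestry or space. This paper asks how much such dependence helps.

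\medskip
{\bf Sharp thresholds for independent communities.}
Take two symmetric communities, a mean degree $d$ and a contrast $\lambda$. It was predicted in \cite{DKMZ} that one can beat a random guess exactly when $d\lambda^2>1$, the Kesten--Stigum condition. Impossibility was proved in \cite{MNS15}, and efficient algorithms were given in \cite{Mas,MNS18}. The analogous statement for three communities is the subject of the recent preprint \cite{OAI}. The mutual information between the graph and the labels is known in the disassortative case \cite{CKPZ} and for two symmetric communities \cite{ACGP,YP}; see also \cite{DM}. Thresholds are also available when the nodes carry covariates or belong to several layers; see \cite{GHL} and its references. In these works the labels of distinct nodes are independent.

\medskip
{\bf Dependent communities.}
Duchemin \cite{Duc} introduced the Markov Stochastic Block Model (MSBM), in which the communities form a Markov chain along the arrival order. He proved a partial recovery bound when the mean degree exceeds a large constant. The signal-to-noise ratio (SNR) in that bound involves the chain only through its stationary law. His prediction methods do use the dynamics, by treating estimated communities as the emissions of a Hidden Markov Model (HMM), which is a heuristic step. Thresholds have been predicted by the cavity method for nodes that change community between snapshots \cite{GZCMP} and for labels produced by a neural network \cite{DZ}. Generative priors have been analysed rigorously for a rank-one matrix in Gaussian noise \cite{ALMKZ}. We know of no earlier sharp threshold for a sparse block model whose labels form a Markov field.

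\medskip
{\bf Model and Motivations.}
We keep the edge model of \cite{Duc} with two symmetric communities and constant degree, and we let the labels be a ferromagnetic Ising model on an arbitrary known graph. A path gives the MSBM. A tree gives the tumor growth setting proposed in \cite{Duc}, with the whole genealogy in place of a single line of descent. A lattice gives a hidden Markov random field. The classical impossibility proof couples the neighbourhood of a node with a tree and applies the bound of \cite{EKPS}. This route is closed here, because the field may have short cycles and may be critical.

\medskip
{\bf Contributions.}
We show that the SNR of these models is $d\lambda^2B$, where $B$ is the mean sum of squared label correlations, known in statistical mechanics as the bubble diagram. Recovery is impossible up to the value $1$ for every ferromagnetic field. It is achievable in polynomial time above $1$ as soon as $B$ is exhausted by boundedly many correlations per node (Theorem~\ref{thm:main}). Three results lead to this.
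\begin{itemize}
\item For every sign-symmetric law with concentration, the mutual information of the graph is given by a variational formula in which the graph is replaced by conditionally independent emissions (Theorem~\ref{thm:hmm}). For Markovian labels these emissions form an HMM.
\item The entropy deficit of a zero-field ferromagnet is at most the sum of its pairwise mutual informations (Theorem~\ref{thm:entropy}).
\item A statistic that alternates observed edges with jumps between correlated nodes achieves weak recovery under an explicit condition on the label vector, which may be deterministic (Theorem~\ref{thm:algo}).
\end{itemize}
Several ideas are borrowed. Theorem~\ref{thm:entropy} relies on the correlation inequality of Ding, Song and Sun \cite{DSS}, which was used in \cite{BD} to control covariances along a flow of external fields. Theorem~\ref{thm:hmm} builds on interpolation \cite{FL,BM}, pinning \cite{Mon,CKPZ}, the concentration of multi-overlaps \cite{BP} and the maximum principle of the Hamilton--Jacobi approach \cite{Mou,DM}. Theorem~\ref{thm:algo} extends the self-avoiding walk statistics of \cite{Mas,MNS18,HS}, and uses colour coding \cite{AYZ} as in \cite{HS}.

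\medskip
{\bf Outline.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results and describes the algorithm. Section~\ref{sec:appli} computes the threshold in examples. The proofs of the theorems are in the Appendix.

\medskip
{\bf Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Frobenius norm, $\mathcal P$ for the set of probability measures on $[0,1]$, and $|\nu|$ for the mass of a measure. Entropies $H$ and mutual informations $I$ are in nats. For $|x|\le1$,
\[
\varphi(x)=(1+x)\log(1+x)-x,\qquad
\psi(x)=\frac{\varphi(x)+\varphi(-x)}2=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .
\]
Two uniform signs with correlation $x$ have mutual information $\psi(x)$.

\section{Model}\label{sec:model}

{\bf Block model with dependent labels.}
Fix $d>0$ and $0<|\lambda|<1$. The labels $\sigma=(\sigma_1,\dots,\sigma_n)\in\{\pm1\}^n$ are drawn from a law $\mu_n$. Given $\sigma$, the entries $(X_{ij})_{i<j}$ of the adjacency matrix are independent and
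\[
X_{ij}\sim\mathrm{Ber}\Big(\frac dn(1+\lambda\sigma_i\sigma_j)\Big).
\]
We observe $X$, and $d,\lambda,\mu_n$ are known. We write $\Gamma_{ij}=\E[\sigma_i\sigma_j]$. Each result says which of the following assumptions it uses.

\medskip
\underline{Assumption A1.} The law $\mu_n$ is invariant under $\sigma\mapsto-\sigma$. Moreover $\Var g(\sigma)=o(n^2)$, uniformly over the functions $g$ that change by at most $1$ when one label is flipped.

\medskip
\underline{Assumption A2.} The law $\mu_n$ is the marginal on $[n]$ of an Ising measure proportional to $\exp(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y)$ on a finite set $V_n\supset[n]$. The couplings are finite, and there are signs $(\tau_x)$ such that $\tau_x\tau_yJ_{xy}\ge0$ for all $x,y$.

\medskip
Assumption A2 covers all zero-field ferromagnets, and couplings of any sign on a forest. The sites outside $[n]$ can represent unobserved ancestors. Assumption A1 holds for every sign-symmetric function of a fixed stationary, irreducible and aperiodic finite Markov chain \cite{Pau}.

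\medskip
{\bf The bubble diagram.}
Let
\[
B_n=\frac1n\sum_{i,j\in[n]}\Gamma_{ij}^2,\qquad B_n(L)=\max_{E}\frac1n\sum_{(i,j)\in E}\Gamma_{ij}^2,
\]
where $E$ ranges over the symmetric subsets of $[n]^2$ with at most $L$ pairs in each row. We set
\[
B^+=\limsup_n B_n,\qquad B^-=\sup_L\,\liminf_n B_n(L),
\]
so that $1\le B^-\le B^+\le\infty$. Assumption A2 with $B^+<\infty$ implies A1 (Lemma~\ref{lem:newman}).

\medskip
{\bf Error measure.}
The misclassification proportion of an estimator $\hat\sigma\in\{\pm1\}^n$, up to label switching, is $\mathrm{err}(\hat\sigma,\sigma)=\frac12(1-|\hat\sigma\cdot\sigma|/n)$. We say that $\hat\sigma$ achieves \emph{weak recovery} if $\limsup_n\E\,\mathrm{err}(\hat\sigma,\sigma)<\frac12$. We also use
\[
\mathcal G_n=\frac1{n^2}\sum_{i,j}\E\big[\E[\sigma_i\sigma_j\mid X]^2\big].
\]
This is the gain in link prediction. Averaged over pairs, the best estimate of the connection probability has mean squared error $(d\lambda/n)^2(1-\mathcal G_n)$, against $(d\lambda/n)^2$ for the constant guess $d/n$. By Cauchy--Schwarz, every estimator satisfies $\E(\hat\sigma\cdot\sigma/n)^2\le\sqrt{\mathcal G_n}$, and a sample from the posterior satisfies $\E(\hat\sigma\cdot\sigma/n)^2=\mathcal G_n$. So weak recovery is possible if and only if $\liminf\mathcal G_n>0$.

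\section{Estimation procedure and theoretical results}\label{sec:results}

\subsection{The recovery threshold}

\begin{thrm}\label{thm:main}
\mbox{}
\begin{itemize}
\item[$i)$] If A2 holds and $d\lambda^2B^+\le1$, then $\mathcal G_n\to0$, and $\E\,\mathrm{err}(\hat\sigma,\sigma)\to\frac12$ for every estimator.
\item[$ii)$] For any laws $\mu_n$, if $d\lambda^2B^->1$, then a randomized polynomial-time algorithm achieves weak recovery. Besides $X$ and fixed constants, it only needs the values of $\Gamma$ on a suitable set of $O(n)$ pairs.
\end{itemize}
In particular, if A2 holds and $B^-=B^+=B\in[1,\infty]$, then weak recovery is possible if and only if $d\lambda^2B>1$, and it is then possible in polynomial time.
\end{thrm}

Part $i)$ puts no condition on the geometry, the degrees or the temperature of the field, and it includes the critical value. It follows from the next two subsections. Part $ii)$ follows from Section~\ref{sec:algo}.

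\subsection{Reduction to a hidden Markov model}

For $\rho\in\mathcal P$, let $Y^\rho$ be the following observation. Given $\sigma$, each node $i$ independently emits a Poisson$(d)$ number of independent pairs $(u,y)$, where $u\sim\rho$ and $y\in\{\pm1\}$ has mean $\lambda u\sigma_i$. When $\sigma$ is a Markov chain, $(\sigma,Y^\rho)$ is a homogeneous HMM. For signed measures on $[0,1]$, put
\[
\Psi(\rho,\rho')=\iint\psi(\lambda uv)\,\rho(du)\rho'(dv).
\]
The series for $\psi$ shows that this bilinear form is positive semidefinite. Define
\[
\mathcal I_n(d)=\inf_{\rho\in\mathcal P}\Big\{\frac1nI(\sigma;Y^\rho)+\frac d2\Psi(\rho-\delta_1,\rho-\delta_1)\Big\},\qquad
\Lambda_n(d)=\frac d2\psi(\lambda)-\mathcal I_n(d).
\]
The choice $\rho=\delta_0$ shows that $\Lambda_n(d)\ge0$.

\begin{thrm}\label{thm:hmm}
Under A1, we have $\frac1nI(\sigma;X)=\mathcal I_n(d)+o(1)$. Moreover, for every fixed $\delta>0$,
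\begin{equation}\label{eq:gain}
\frac{2\Lambda_n(d)}{d\lambda^2}-o(1)\le\mathcal G_n\le\frac{6\Lambda_n(d+\delta)}{\lambda^2\delta}+o(1).
\end{equation}
\end{thrm}

Thus weak recovery is possible if $\liminf\Lambda_n(d)>0$, and impossible if $\Lambda_n(d')\to0$ for some $d'>d$. The formula holds for both signs of $\lambda$. It does not say that the output of a given clustering algorithm is an HMM, as is assumed in \cite{Duc}. It says that the information in the graph can be computed from HMMs alone.

The proof is in Section~\ref{app:hmm} and has two steps.
\begin{itemize}
\item[$i)$] {\bf Self-averaging.} Suppose that a few extra emissions barely move the posterior means. Then their empirical law can be read from increments of the log-likelihood, so it concentrates. By sign symmetry it is symmetric, and this removes the odd terms that obstruct convexity when $\lambda>0$.
\item[$ii)$] {\bf Interpolation.} We exchange edges for emissions. For the harder inequality, we maximize over all intermediate systems. The maximizer has the stability required in $i)$, and this forces it to contain no edges.
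\end{itemize}

\subsection{An entropy inequality for ferromagnets}

\begin{thrm}\label{thm:entropy}
Under A2,
\[
n\log2-H(\sigma_1,\dots,\sigma_n)\le\sum_{i<j}I(\sigma_i;\sigma_j)=\sum_{i<j}\psi(\Gamma_{ij}).
\]
\end{thrm}

The emitted signs are themselves spins of a larger model satisfying A2. Applying Theorem~\ref{thm:entropy} to them gives, in Section~\ref{app:main},
\begin{equation}\label{eq:quad}
\Lambda_n(d)\le\frac{3\,(d\lambda^2B_n-1)_+^2}{2\lambda^2(1-\lambda^2)}.
\end{equation}

Some assumption such as A2 is needed in Theorem~\ref{thm:main}.$i)$. Split the nodes into independent blocks indexed by $x\in\{0,1\}^k$, and in each block let $\sigma_x=\pm(-1)^{z\cdot x}$, with a uniform sign and a uniform $z\in\{0,1\}^k$. Then A1 holds and $B_n=1$, while $\frac1nI(\sigma;X)\le(k+1)2^{-k}\log2$. For any given $d$ and $\lambda$, Theorem~\ref{thm:hmm} shows that weak recovery is possible once $k$ is large.

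\subsection{Estimation procedure}\label{sec:algo}

Let $R$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$ and at most $L$ nonzero entries in each row. A \emph{hop} is an ordered pair $h=(j,i)$ with $R_h:=R_{ji}\ne0$, where $i=j$ is allowed. The \emph{halo} of $(j,i)$ consists of $i$, $j$ and all $k$ with $R_{ik}\ne0$ or $R_{jk}\ne0$. Two pairs are \emph{compatible} if their halos are disjoint.

A \emph{walk} of length $\ell$ from $u$ to $v$ is a sequence of pairwise compatible pairs $h_0,\dots,h_\ell$, where $h_0=(u,u)$, $h_\ell=(v,v)$ and the others are hops. Its edge $e_k$ joins the second node of $h_{k-1}$ to the first node of $h_k$. We define
\begin{equation}\label{eq:f}
f_{uv}=\sum_{\text{walks from $u$ to $v$}}\ \prod_{k=1}^{\ell-1}R_{h_k}\prod_{k=1}^{\ell}\Big(X_{e_k}-\frac dn\Big).
\end{equation}
The procedure uses an even length $\ell=O(\log n)$ and a constant $T$, both fixed in Appendix~\ref{app:algo}.
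\begin{enumerate}
\item With probability $\frac12$, return independent signs with means $w_i/L$, where $w_i=\sum_jR_{ij}^2$.
\item Otherwise, compute an approximation of $(f_{uv})$ by colour coding. Rescale it so that the mean square of its entries is $1$ (unless it vanishes), and clip the entries to $[-T,T]$.
\item Choose a row uniformly, and return independent signs whose means are its entries divided by $T$.
\end{enumerate}

\begin{thrm}\label{thm:algo}
Fix $L\ge1$ and $\varepsilon>0$. There is $c>0$ such that the following holds for $n$ large enough. Let $R$ be as above, and let $\sigma\in\{\pm1\}^n$ be any deterministic vector such that
\[
\kappa:=\frac{\sigma^\top R\sigma}n>0\qquad\text{and}\qquad d\lambda^2\kappa^2\ge\frac{\|R\|_2^2}n+2\varepsilon .
\]
Then the procedure runs in time $n^{O(1)}$ and $\E|\hat\sigma\cdot\sigma|\ge cn$. The constant $c$ and the exponent depend only on $d,\lambda,L,\varepsilon$.
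\end{thrm}

The choice $R=\mathrm{Id}$ gives back the condition $d\lambda^2>1$. For Theorem~\ref{thm:main} we take for $R$ a sparse part of $\Gamma$.

\section{Applications}\label{sec:appli}

\subsection{The Markov Stochastic Block Model}

\begin{crllr}\label{cor:msbm}
Let $\sigma$ be the stationary two-state chain that keeps its state with probability $(1+\theta)/2$, where $|\theta|<1$. Weak recovery is possible if and only if
\[
d\lambda^2>\frac{1-\theta^2}{1+\theta^2},
\]
and it is then possible in polynomial time.
\end{crllr}

\begin{proof}
The chain is an Ising model on a path, with $\Gamma_{ij}=\theta^{|i-j|}$. The bands $\{|i-j|\le r\}$ show that $B^-=B^+=\sum_{k\in\mathbb Z}\theta^{2|k|}=(1+\theta^2)/(1-\theta^2)$.
\end{proof}

Persistent and alternating dynamics help equally. For $|\theta|$ close to $1$, recovery is possible at degrees $d<1$, where the graph has no giant component. The same expression was predicted in \cite{GZCMP} for a different model, with one graph per time step.

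\subsection{Tumor growth}

\begin{crllr}\label{cor:tree}
Let the $n=2^k$ nodes be the leaves of a known complete binary tree. The root has a uniform label, and each daughter keeps the label of her mother with probability $(1+\theta)/2$, where $|\theta|<1$. If $2\theta^4<1$, weak recovery is possible if and only if
\[
d\lambda^2>\frac{1-2\theta^4}{1-\theta^4}.
\]
If $2\theta^4\ge1$, it is possible for all $d>0$ and $0<|\lambda|<1$. Whenever it is possible, polynomial time suffices.
\end{crllr}

\begin{proof}
Assumption A2 holds, with the ancestors as extra sites. A leaf has $2^{r-1}$ relatives whose last common ancestor with it lived $r$ generations earlier, and its correlation with each of them is $\theta^{2r}$. Truncating in $r$ gives $B^-=B^+=1+\sum_{r\ge1}2^{r-1}\theta^{4r}$.
\end{proof}

The threshold therefore vanishes at $2\theta^4=1$. This differs from the point $2\theta^2=1$ beyond which the leaves carry information about the root \cite{EKPS}.

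\subsection{Spatial data and side networks}

\begin{crllr}\label{cor:lattice}
Let the nodes be the sites of a cube of $\mathbb Z^D$, and let $\sigma$ be the nearest-neighbour Ising model with free boundary condition at a fixed inverse temperature $\beta\ge0$. Put $B(\beta)=\sum_{x\in\mathbb Z^D}\langle\sigma_0\sigma_x\rangle_\beta^2$, computed in the infinite-volume free state. Weak recovery is possible if and only if $d\lambda^2B(\beta)>1$, and it is then possible in polynomial time.
\end{crllr}

\begin{proof}
By Griffiths' inequality \cite{FV}, the correlations increase with the domain towards those of the free state. Hence $B^+\le B(\beta)$, and the sets $\{|x-y|\le r\}$ give $B^-\ge B(\beta)$.
\end{proof}

At the critical temperature, $B$ is infinite for $D=2$ \cite{Sim} and finite for $D\ge5$, by the infrared bound \cite{FSS}. So a critical planar field can be weakly recovered at any positive degree, while a critical field in dimension five has a positive threshold.

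Finally, let the field live on an arbitrary side network of maximum degree $\Delta$, with a coupling $\beta\ge0$ such that $(\Delta-1)\tanh\beta<1$. Fisher's bound by self-avoiding paths \cite{Fis} shows that $\sum_{j:\,\mathrm{dist}(i,j)>r}\Gamma_{ij}$ decays exponentially in $r$, uniformly in $i$ and $n$. If $B_n\to B$, then $B^-=B^+=B$, and the threshold is again $d\lambda^2B=1$.

\section{Conclusion}

For two symmetric communities with ferromagnetic labels and $B^-=B^+$, the dependence enters the weak recovery threshold through a single number, and efficient algorithms reach that threshold. Several questions remain. When $B^-<B^+$, Theorem~\ref{thm:main} leaves an interval of degrees undecided. We do not show that the procedure has optimal accuracy above the threshold, and the exponent of its running time grows as the threshold is approached. Unbalanced communities, more than two communities and unknown parameters are not treated.

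\appendix
\begin{center}{\Large\bf Appendix}\end{center}

{\bf Guidelines for the Appendix.}
Appendix~\ref{app:algo} analyses the algorithm and proves Theorem~\ref{thm:algo}. Appendix~\ref{app:proofs} proves Theorems~\ref{thm:hmm}, \ref{thm:entropy} and \ref{thm:main}, in this order. Appendix~\ref{app:tools} states the published inequalities that these proofs use.

\section{Clustering Algorithm}\label{app:algo}

In this appendix $\sigma$ is fixed, $n$ is large, and constants depend only on $d,\lambda,L,\varepsilon$. Put $B_R=\|R\|_2^2/n\le L$. The hypothesis keeps $\kappa$ between two positive constants.

Let $\xi=\frac1n\sum_iw_i\sigma_i$. Step 1 gives $\E[\hat\sigma\cdot\sigma]=n\xi/L$, which proves the accuracy bound if $|\xi|>\varepsilon$. We assume from now on that $|\xi|\le\varepsilon$. Then
\begin{equation}\label{eq:varrho}
\frac{B_R+\varepsilon}{d\lambda^2\kappa^2}\le\varrho:=\frac{L+\varepsilon}{L+2\varepsilon}<1 .
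\end{equation}
Let $\ell$ be the smallest even integer with $n\varrho^\ell\le1$.

\subsection{Summing over compatible hops}

For a hop $h=(j,i)$, put $z_h=R_{ji}\sigma_j\sigma_i$, so that $|z_h|\le1$ and $\sum_hz_h=n\kappa$. There are at most $Ln$ hops. Each hop, and each pair $(u,u)$, is incompatible with at most $D_0$ hops, where $D_0$ depends only on $L$. For a set $\mathcal F$ of hops, let $Z_k(\mathcal F)$ be the sum of $z_{h_1}\cdots z_{h_k}$ over the ordered $k$-tuples of pairwise compatible hops outside $\mathcal F$, with $Z_0=1$. The terms have both signs, so the effect of the constraint has to be checked.

\begin{lmm}\label{lem:hard}
Uniformly over $k\le\ell$ and $|\mathcal F|\le D_0(2\ell+1-k)$, we have $Z_k(\mathcal F)=(n\kappa)^k(1+O(\ell^2/n))$.
\end{lmm}

\begin{proof}
Let $I_h$ be the set of hops incompatible with $h$, which contains $h$. For $h\notin\mathcal F$,
\[
Z_k(\mathcal F)-Z_k(\mathcal F\cup\{h\})=k\,z_h\,Z_{k-1}(\mathcal F\cup I_h).
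\]
Suppose by induction that $|Z_j(\mathcal F)|\le2(n\kappa)^j$ for all $j<k$ and all sets allowed at level $j$. Adding the elements of $\mathcal F$ one at a time gives
\[
|Z_k(\mathcal F)-Z_k(\emptyset)|\le2k|\mathcal F|(n\kappa)^{k-1}.
\]
Insert the same bound at level $k-1$ in $Z_k(\emptyset)=\sum_hz_hZ_{k-1}(I_h)$. This yields
\[
\frac{Z_k(\emptyset)}{(n\kappa)^k}=\frac{Z_{k-1}(\emptyset)}{(n\kappa)^{k-1}}+O(\ell/n).
\]
Summing these errors over the levels up to $k$ proves the claim at level $k$, with a constant independent of $k$. For $n$ large, this renews the induction hypothesis.
\end{proof}

\subsection{Moments of the walk statistic}

\begin{lmm}\label{lem:moments}
Let $M=(d\lambda/n)^\ell(n\kappa)^{\ell-1}>0$. Uniformly over $u,v$ such that $(u,u)$ and $(v,v)$ are compatible,
\[
\E f_{uv}=\sigma_u\sigma_vM(1+o(1)),\qquad \E f_{uv}^2\le CM^2 .
\]
\end{lmm}

\begin{proof}
For $e=\{i,j\}$ write $\sigma_e=\sigma_i\sigma_j$ and $X_e-\frac dn=\frac{d\lambda}n\sigma_e+W_e$. The $W_e$ are independent and centred, with variance at most $\frac dn(1+\lambda\sigma_e)$. The edges of a walk are distinct, so
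\[
f_{uv}=\sum_Ac_A\prod_{e\in A}W_e,\qquad \E f_{uv}^2\le\sum_Ac_A^2\prod_{e\in A}\frac dn(1+\lambda\sigma_e),
\]
where $A$ ranges over the subsets of the edge sets of walks. We have $c_\emptyset=(d\lambda/n)^\ell\sigma_u\sigma_vZ_{\ell-1}(\mathcal F)$ with $|\mathcal F|\le2D_0$. Lemma~\ref{lem:hard} gives the mean.

\emph{Structure of $A$.} Let $A\neq\emptyset$ have $a$ edges. In a walk containing $A$, these edges form $k$ maximal runs, which we call segments. The other edges form $g$ maximal runs, which we call gaps. By compatibility, the ends $i$ and $j$ of two different edges lie in the same hop if and only if $i=j$ or $R_{ij}\ne0$. So the segments depend only on $A$, and so does the product $R^A$ of the $|R_h|$ over the hops inside them.

The set $A$ also determines whether a segment starts at $u$ and whether one ends at $v$. If $p\in\{0,1,2\}$ of these two events occur, then $g=k+1-p$. When $g\ge1$, exactly $g-1$ segments are attached to neither $u$ nor $v$.

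\emph{Bound on $c_A$.} To complete $A$ into a walk, we first choose a position and an orientation for each unattached segment, in at most $(2\ell)^{(g-1)_+}$ ways. We then choose the hops at the ends of the segments, in at most $L^{2k}$ ways. There remain $m=\ell-a-g$ hops inside the gaps. Up to a sign, the sum over them is $Z_m(\mathcal F)$ for a set with $|\mathcal F|\le D_0(\ell+1)$. Lemma~\ref{lem:hard} gives
\begin{equation}\label{eq:cA}
\frac{|c_A|}M\le2\,(2\ell)^{(g-1)_+}L^{2k}\,R^A\,(d|\lambda|\kappa)^{-a}(n\kappa)^{1-g}.
\end{equation}

\emph{Sum over $A$.} The remaining terms are nonnegative, so we may drop the compatibility constraints. Consider one segment with $r$ edges and given end nodes $x,y$. The sum over its inner hops of $\prod R_h^2\prod\frac dn(1+\lambda\sigma_e)$ equals
\[
\frac{d^r}n\,(1,\sigma_x)\,S(NS)^{r-1}(1,\sigma_y)^\top,\qquad
S=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\quad
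N=\begin{pmatrix}B_R&\xi\\ \xi&\frac1n\sum_{i,j}R_{ij}^2\sigma_i\sigma_j\end{pmatrix}.
\]
The operator norms of $S$ and $N$ are at most $1$ and $B_R+\varepsilon$. The sum is therefore at most $\frac Cn(d(B_R+\varepsilon))^r$.

The $k$ segments have $2k-p$ free end nodes. Summing over them leaves the factor $n^{2k-p}n^{-k}=n^{g-1}$. By \eqref{eq:varrho} and \eqref{eq:cA}, the sets $A$ with given $g$, $p$ and segment lengths $r_1,\dots,r_k$ contribute to $\E f_{uv}^2/M^2$ at most
\[
C^{k}\,\ell^{2(g-1)_+}\,n^{1-g}\,\varrho^{\,r_1+\dots+r_k}.
\]
If $g=0$, there is one segment, of length $\ell$, and this is at most $Cn\varrho^\ell\le C$. For $g\ge1$ we sum over the lengths and use $k\le g+1$. The total is at most $C\sum_{g\ge1}(C\ell^2/n)^{g-1}$, which is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algo}}

\emph{Computation.} Colour the nodes independently and uniformly with $q=(2L+2)(\ell+1)$ colours. Call a sequence $h_0,\dots,h_\ell$ colourful if no colour is repeated within a halo or between two halos. A colourful sequence is a walk. A walk whose halos contain $s$ nodes in total is colourful with probability $p_s=\prod_{j<s}(1-j/q)\ge e^{-q}$.

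Restricting \eqref{eq:f} to colourful walks, with each term divided by its $p_s$, gives an unbiased estimate of $f_{uv}$. It is computed in time $2^qn^{O(1)}=n^{O(1)}$ by dynamic programming over the current length, the last hop and the set of colours used. The size of this set is $s$.

The sum of the absolute values of the terms of \eqref{eq:f} has mean at most $(Ln)^{\ell-1}(C/n)^\ell=n^{O(1)}$. With high probability it is therefore $n^{O(1)}$ for all $u,v$, and each estimate is then bounded by $e^qn^{O(1)}=n^{O(1)}$. Since $M\ge n^{-O(1)}$, averaging over polynomially many colourings gives, with high probability, a matrix $\hat f$ with $\max_{u,v}|\hat f_{uv}-f_{uv}|\le M/n$.

\emph{Rounding.} Put $U=\frac1{n^2M}\sum_{u,v}\sigma_u\sigma_vf_{uv}$ and $V=\frac1{n^2M^2}\sum_{u,v}f_{uv}^2$. Only $O(n)$ pairs $u,v$ are incompatible, and $f_{uv}=0$ for them. Lemma~\ref{lem:moments} gives $\E U=1+o(1)$ and $\E U^2\le\E V\le C$. By the Paley--Zygmund and Markov inequalities, the event $\{U\ge\frac13,\ V\le C'\}$ has probability bounded away from zero when $C'$ is large.

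On this event, and when the approximation succeeds, the rescaled matrix $\tilde f$ satisfies $n^{-2}\sum\sigma_u\sigma_v\tilde f_{uv}\ge c_1$ for a constant $c_1>0$. Its mean square is $1$, so clipping at $T=2/c_1$ changes this average by at most $1/T=c_1/2$. If $u$ is the row chosen in Step 3, the conditional mean of $\sigma_u\,\hat\sigma\cdot\sigma/n$ is then at least $c_1^2/4$. Hence $\E|\hat\sigma\cdot\sigma|\ge cn$. \qed

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:hmm}}\label{app:hmm}

Assumption A1 is in force, and constants depend only on $d$ and $\lambda$. We work with Poisson observations and return to $X$ at the end.

\subsubsection*{Poisson observations}

A \emph{stream} is given by a function $\chi:\{\pm1\}^n\to[-|\lambda|,|\lambda|]$ and a rate $r\ge0$. It produces a Poisson count $N$ with mean $r(1+\chi(\sigma))$. Its likelihood ratio with respect to a Poisson$(r)$ count is $(1+\chi(\sigma))^Ne^{-r\chi(\sigma)}$.

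Consider a family of streams that are independent given $\sigma$. Let $\mathcal O$ be the observation, let $Z$ be the $\mu_n$-average of the product of the likelihood ratios, and let $\langle\cdot\rangle$ be the posterior mean. If the rate of one stream grows by $dr$, a new point appears with conditional probability $(1+\langle\chi\rangle)dr$ and multiplies $Z$ by $1+\langle\chi\rangle$. Meanwhile the exponential factor adds $-\langle\chi\rangle dr$ to $\log Z$. Therefore, to first order in $dr$,
\begin{equation}\label{eq:rates}
\E[d\log Z\mid\mathcal O]=\varphi(\langle\chi\rangle)\,dr,\qquad
\E\big[d\langle\sigma_i\rangle^2\mid\mathcal O\big]=\frac{(\langle\sigma_i\chi\rangle-\langle\sigma_i\rangle\langle\chi\rangle)^2}{1+\langle\chi\rangle}\,dr .
\end{equation}
The second formula uses that $\langle\sigma_i\rangle$ is a martingale in the rate.

For $t\ge0$ and a finite measure $\nu$ on $[0,1]$, the \emph{system} $(t,\nu)$ consists of two kinds of streams:
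\begin{itemize}
\item edges: for each $(i,j)\in[n]^2$, the function $\lambda\sigma_i\sigma_j$ with rate $t/(2n)$;
\item emissions: for each $i\in[n]$, $y\in\{\pm1\}$ and $u\in[0,1]$, the function $\lambda uy\sigma_i$ with rate $\nu(du)/2$.
\end{itemize}
Let $F(t,\nu)=\frac1n\E\log Z$. This is a normalized Kullback--Leibler divergence, so $F\ge0$. For fixed $n$, it is continuous in $(t,\nu)$ for the weak topology.

Write $m_i=\langle\sigma_i\rangle$, and let $\bar\rho\in\mathcal P$ be the law of $|m_i|$ for a uniformly chosen $i$. By \eqref{eq:rates},
\begin{equation}\label{eq:deriv}
\partial_tF=\frac1{2n^2}\sum_{i,j}\E\varphi(\lambda\langle\sigma_i\sigma_j\rangle),\qquad
\frac{d}{dr}F(t,\nu+r\nu')\Big|_{r=0}=\Psi(\bar\rho,\nu').
\end{equation}
These derivatives are continuous. The derivative in the direction $\delta_1$ lies in $[0,\log2]$.

The system $(0,d\rho)$ is the observation $Y^\rho$. The mutual information is the mean log-likelihood ratio at the true labels minus $\E\log Z$. Hence $\frac1nI(\sigma;Y^\rho)=d\,\Psi(\rho,\delta_1)-F(0,d\rho)$. Since $\Psi(\delta_1,\delta_1)=\psi(\lambda)$, we obtain
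\begin{equation}\label{eq:Lambda}
\Lambda_n(d)=\sup_{\rho\in\mathcal P}\Big\{F(0,d\rho)-\frac d2\Psi(\rho,\rho)\Big\}.
\end{equation}

\subsubsection*{Self-averaging}

\begin{lmm}\label{lem:conc}
There is a positive sequence $\epsilon_n\to0$ such that $\frac1n\E|\log Z-\E\log Z|\le\epsilon_n^2$ for every system with $t\le d$ and $|\nu|\le d+1$. This remains true if we add, for each $i$, a stream with function $a\sigma_i$, where $|a|\le|\lambda|$, and with rate at most $1$.
\end{lmm}

\begin{proof}
One more point changes $\log Z$ by at most $-\log(1-|\lambda|)$, and the mean number of points given $\sigma$ is $O(n)$. The Poincar\'e inequality \eqref{eq:poincare} gives $\Var(\log Z\mid\sigma)=O(n)$. Flipping one label changes the means of the counts by $O(1)$ in total. Coupling the two Poisson processes shows that $\E[\log Z\mid\sigma]$ changes by $O(1)$. Its variance is thus $o(n^2)$ by A1.
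\end{proof}

\begin{lmm}\label{lem:self}
Let $t\le d$ and $|\nu|\le d+1$. Let $q(r)$ be the value of $\frac1n\sum_i\E m_i^2$ in the system $(t,\nu+r\delta_1)$. Then, for $n$ large, the system $(t,\nu)$ satisfies
\[
\Big|\partial_tF-\frac12\Psi(\bar\rho,\bar\rho)\Big|\le C\Big[\big(q'(0)/n\big)^{1/2}+\big(q(2\epsilon_n)-q(0)\big)^{1/4}+\epsilon_n^{1/2}\Big].
\]
\end{lmm}

\begin{proof}
\emph{I. Decoupling.} Since $\frac12\sum_y(1+\lambda ym_j)^{-1}\ge1$, formula \eqref{eq:rates} gives
\[
q'(0)\ge\frac{\lambda^2}n\sum_{i,j}\E\big(\langle\sigma_i\sigma_j\rangle-m_im_j\big)^2 .
\]
The function $\varphi$ is Lipschitz on $[-|\lambda|,|\lambda|]$. With $\Theta(a)=\frac1n\sum_i\varphi(am_i)$, it follows that
\begin{equation}\label{eq:decouple}
\partial_tF=\frac1{2n}\sum_j\E\,\Theta(\lambda m_j)+O\big((q'(0)/n)^{1/2}\big).
\end{equation}

\emph{II. Concentration of $\Theta$.} Fix $|a|\le|\lambda|$. Add for each $i$ a stream with function $a\sigma_i$ and rate $r\le\epsilon_n$, and call $Z_r$ and $m_i^r$ the resulting quantities. These streams can be simulated from additional emissions $2r\delta_1$: keep each point of sign $y$ with probability $\frac12(1+ya/\lambda)$ and forget its sign. By the martingale property and Jensen's inequality,
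\[
\frac1n\sum_i\E(m_i^r-m_i)^2\le\Delta:=q(2\epsilon_n)-q(0).
\]
Put $W=(\log Z_{\epsilon_n}-\log Z_0)/(n\epsilon_n)$, and let $\mathcal O$ be the observation of the system $(t,\nu)$. By \eqref{eq:rates},
\[
\E[W\mid\mathcal O]=\frac1{\epsilon_n}\int_0^{\epsilon_n}\frac1n\sum_i\E[\varphi(am_i^r)\mid\mathcal O]\,dr .
\]
This is within $C\sqrt\Delta$ of $\Theta(a)$ in $L^1$. Lemma~\ref{lem:conc} gives $\E|W-\E W|\le2\epsilon_n$. Therefore $\E|\Theta(a)-\E\Theta(a)|\le Cb$, where $b=\sqrt\Delta+\epsilon_n$. The function $\Theta$ is $C$-Lipschitz, so a grid of mesh $\sqrt b$ yields
\begin{equation}\label{eq:sup}
\E\sup_{|a|\le|\lambda|}|\Theta(a)-\E\Theta(a)|\le C\sqrt b .
\end{equation}

\emph{III. Symmetry.} Reversing all labels and all emitted signs preserves the system $(t,\nu)$. So $(m_i)_i$ and $(-m_i)_i$ have the same law, and $\E\Theta(a)=\int\psi(au)\bar\rho(du)$. By \eqref{eq:sup}, we may replace $\Theta$ by this deterministic even function in \eqref{eq:decouple}, at a cost $C\sqrt b$. The main term becomes $\frac12\Psi(\bar\rho,\bar\rho)$.
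\end{proof}

\subsubsection*{Interpolation}

\begin{lmm}\label{lem:formula}
We have $F(d,0)=\Lambda_n(d)+o(1)$.
\end{lmm}

\begin{proof}
Fix $\eta\in(0,\frac12)$. For $t\in[0,d]$, $\rho\in\mathcal P$ and $s\in[0,2\eta]$, write
\[
G(t,\rho,s)=F\big(t,(d-t)\rho+s\delta_1\big).
\]

\emph{I. Lower bound.} Fix $\rho$, and let $\mathcal E(t,s)$ be the error bound of Lemma~\ref{lem:self} for this system. By \eqref{eq:deriv} and since $\Psi$ is positive semidefinite,
\[
\partial_tG\ge\frac12\Psi(\bar\rho,\bar\rho)-\Psi(\bar\rho,\rho)-\mathcal E(t,s)\ge-\frac12\Psi(\rho,\rho)-\mathcal E(t,s).
\]
For fixed $t$, the quantity $Q(s)=\frac1n\sum_i\E m_i^2$ is nondecreasing in $s$ and lies in $[0,1]$. Hence
\[
\int_0^\eta Q'(s)\,ds\le1,\qquad\int_0^\eta\big(Q(s+2\epsilon_n)-Q(s)\big)ds\le2\epsilon_n .
\]
By Jensen's inequality, the average of $\mathcal E(t,s)$ over $s\in[0,\eta]$ tends to zero, uniformly in $t$ and $\rho$. Integrating over $t$ and averaging over $s$, we get
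\[
F(d,0)+\eta\ge F(0,d\rho)-\frac d2\Psi(\rho,\rho)-o(1).
\]
By \eqref{eq:Lambda}, $F(d,0)\ge\Lambda_n(d)-\eta-o(1)$.

\emph{II. Stability at a maximizer.} Let $(t,\rho,s)$ maximize the continuous function
\[
\Phi(t,\rho,s)=G(t,\rho,s)-\frac{d-t}2\Psi(\rho,\rho)-\frac{(s-\eta)^2}\eta-\eta t
\]
over the compact set $[0,d]\times\mathcal P\times[0,2\eta]$. Since $0\le\partial_sG\le\log2$, we have $s\in[\eta,\frac32\eta]$. So $\partial_s\Phi=0$, and maximality gives, for $0\le r\le\eta/2$,
\[
G(t,\rho,s+r)-G(t,\rho,s)-r\,\partial_sG(t,\rho,s)\le r^2/\eta .
\]
Let $q$ be the function of Lemma~\ref{lem:self} for the system at the maximizer. We have $\partial_sG=\frac1n\sum_i\E\psi(\lambda m_i)$. Each $m_i$ is a martingale in $s$, and $\psi''\ge1$. Thus
\[
\partial_sG(t,\rho,s+x)-\partial_sG(t,\rho,s)\ge\frac{\lambda^2}2\big(q(x)-q(0)\big).
\]
Integrating over $x\in[0,r]$ and using that $q$ is nondecreasing, we find
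\[
q(x)-q(0)\le\frac{8x}{\lambda^2\eta}\qquad\text{for }0\le x\le\eta/4 .
\]
Lemma~\ref{lem:self} now shows that $\partial_tF=\frac12\Psi(\bar\rho,\bar\rho)+o(1)$ at the maximizer.

\emph{III. The maximizer has no edges.} Suppose that $t>0$. For small $r>0$, move to
\[
t_r=t-r,\qquad\rho_r=\frac{(d-t)\rho+r\bar\rho}{d-t+r},
\]
with $s$ unchanged. This lowers the edge parameter by $r$ and adds the emissions $r\bar\rho$. By \eqref{eq:deriv}, $G$ changes by $r(\Psi(\bar\rho,\bar\rho)-\partial_tF)+o(r)$ as $r\to0$. By convexity,
\[
(d-t_r)\Psi(\rho_r,\rho_r)\le(d-t)\Psi(\rho,\rho)+r\Psi(\bar\rho,\bar\rho).
\]
So $\Phi$ increases by at least $r\big(\eta+\frac12\Psi(\bar\rho,\bar\rho)-\partial_tF\big)+o(r)$. For $n$ large, Step II makes the bracket positive, which contradicts maximality. Hence $t=0$, and
\[
F(d,0)-\eta d\le\Phi(d,\rho,\eta)\le\max\Phi\le\Lambda_n(d)+\tfrac32\eta .
\]
Since $\eta$ is arbitrary, the lemma follows.
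\end{proof}

\subsubsection*{Return to the graph}

Assumption A1 gives $\E(\sum_i\sigma_i)^2=o(n^2)$. For $x=\pm1$, the value $\varphi(\lambda x)$ is $\psi(\lambda)$ plus a constant multiple of $x$. Therefore
\begin{equation}\label{eq:truth}
\frac d{2n^2}\sum_{i,j}\E\varphi(\lambda\sigma_i\sigma_j)=\frac d2\psi(\lambda)+o(1).
\end{equation}
By Lemma~\ref{lem:formula}, the mutual information between $\sigma$ and the system $(d,0)$ is $n\mathcal I_n(d)+o(n)$.

Let $X'$ be the simple graph obtained from this system by forgetting orientations, loops and multiplicities. Orientations carry no information. There are $O(1)$ loops and repeated edges on average, so they have entropy $O(\log n)$. Given $\sigma$, an edge that has probability $p=O(1/n)$ in $X$ has probability $1-e^{-p}$ in $X'$. The divergence between these two Bernoulli laws is $O(n^{-3})$, so $(\sigma,X)$ and $(\sigma,X')$ are at total variation distance $o(1)$. Since $\sigma$ takes $2^n$ values, their mutual informations differ by $o(n)$. This proves that $\frac1nI(\sigma;X)=\mathcal I_n(d)+o(1)$.

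We turn to the upper bound in \eqref{eq:gain}. The gain $\mathcal G_n$ is the maximum of $n^{-2}\sum_{i,j}\E[2x_{ij}\sigma_i\sigma_j-x_{ij}^2]$ over estimators $x_{ij}\in[-1,1]$. It is therefore at most the gain of the system $(d,0)$, plus $o(1)$. As $\varphi(x)\ge x^2/3$, the latter gain is at most $6\,\partial_tF(d,0)/\lambda^2$ by \eqref{eq:deriv}. The derivative $\partial_tF(t,0)$ is nondecreasing in $t$, because $\langle\sigma_i\sigma_j\rangle$ is a martingale and $\varphi$ is convex. So $\partial_tF(d,0)\le F(d+\delta,0)/\delta$, and we apply Lemma~\ref{lem:formula} with $d+\delta$ in place of $d$.

For the lower bound, let $\mathcal D$ be the divergence between the law of $X$ and the Erd\H os--R\'enyi law with parameter $d/n$. By \eqref{eq:truth},
\[
\frac{\mathcal D}n=\frac d2\psi(\lambda)-\frac1nI(\sigma;X)+o(1)=\Lambda_n(d)+o(1).
\]
Reveal the entries of $X$ one at a time, and bound each conditional divergence by the $\chi^2$ divergence. With Jensen's inequality, this gives
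\[
\mathcal D\le\frac{d\lambda^2}{n-d}\sum_{i<j}\E\big[\E[\sigma_i\sigma_j\mid X]^2\big]\le(1+o(1))\frac{d\lambda^2n}2\,\mathcal G_n .
\]
This completes the proof of Theorem~\ref{thm:hmm}. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

For a law $(p_{yz})$ on $\{\pm1\}^2$ with positive entries, call $J=\frac14\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}$ its \emph{coupling}.

\begin{lmm}\label{lem:2x2}
A pair of signs with coupling $J\ge0$ and arbitrary marginals has mutual information at most $\psi(\tanh J)$.
\end{lmm}

\begin{proof}
Keep the means $m,m'$ fixed, and write $p_{yz}=\frac14(1+ym+zm'+yzc)$. As $c$ increases from $mm'$, the coupling $J$ and the mutual information $I$ start from zero and satisfy
\[
\frac{dI}{dc}=J,\qquad\frac{dJ}{dc}=\frac1{16}\sum_{y,z}\frac1{p_{yz}} .
\]
Put $a=\sqrt{p_{++}p_{--}}$ and $b=\sqrt{p_{+-}p_{-+}}$. Then $a/b=e^{2J}$ and $2(a+b)\le1$, so
\[
\sum_{y,z}\frac1{p_{yz}}\ge\frac2a+\frac2b\ge4(a+b)\Big(\frac1a+\frac1b\Big)=16\cosh^2J .
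\]
Hence $dI/dJ\le J/\cosh^2J$, which is the derivative of $\psi(\tanh J)$.
\end{proof}

Replacing $\sigma_x$ by $\tau_x\sigma_x$ changes neither side of Theorem~\ref{thm:entropy}, so we may assume that all couplings of the field are nonnegative. Each label is uniform. By the chain rule, used twice,
\[
n\log2-H(\sigma_1,\dots,\sigma_n)=\sum_jI(\sigma_j;\sigma_1,\dots,\sigma_{j-1})=\sum_{i<j}I(\sigma_i;\sigma_j\mid\sigma_1,\dots,\sigma_{i-1}).
\]
Fix $i<j$ and values of $\sigma_1,\dots,\sigma_{i-1}$. Conditioning on them amounts to infinite external fields at these sites. The conditional law of $(\sigma_i,\sigma_j)$ is proportional to $\exp(J\sigma_i\sigma_j+h\sigma_i+h'\sigma_j)$, where $J$ is its coupling, and $J\ge0$ by the FKG inequality.

Add the external field $-h'$ at site $j$. The conditional mean of $\sigma_j$ given $\sigma_i=\pm1$ is then $\pm\tanh J$. Now apply \eqref{eq:dss} with $o=j$, with these external fields as $g$, and with $g'$ infinite at $i$ and zero elsewhere. It reads $2\tanh J\le2\Gamma_{ij}$. By Lemma~\ref{lem:2x2}, the term $(i,j)$ in the sum above is at most $\psi(\Gamma_{ij})$. \qed

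\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The next lemma is Newman's covariance bound \cite{New}.

\begin{lmm}\label{lem:newman}
Under A2, if $g$ changes by at most $1$ when one label is flipped, then $\Var g(\sigma)\le n^{3/2}B_n^{1/2}$.
\end{lmm}

\begin{proof}
We may assume that all couplings are nonnegative. With $S=\sum_{i\le n}\sigma_i$, both $S+g$ and $S-g$ are increasing. The FKG inequality gives $\Var S-\Var g=\Cov(S+g,S-g)\ge0$. Finally $\Var S=\sum_{i,j}\Gamma_{ij}\le n(nB_n)^{1/2}$.
\end{proof}

\emph{Proof of $i)$.} We first prove \eqref{eq:quad}. In $Y^\rho$, the nodes $i_k$ and the strengths $u_k$ of the emissions form a Poisson process independent of $\sigma$. Condition on this process, and let $N$ be its number of points.

The sign $y_k$ can be realized as a new spin, joined only to $i_k$ by the coupling $\operatorname{artanh}(\lambda u_k)$. So the law of $(y_k)_{k\le N}$ satisfies A2, with correlations $\lambda^2u_ku_l\Gamma_{i_ki_l}$ for $k\ne l$. Its divergence from the uniform law is $N\log2-H(y_1,\dots,y_N)$, and the mean of this divergence is $nF(0,d\rho)$. Theorem~\ref{thm:entropy} and the formula for the mean of a sum over pairs of Poisson points give
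\[
F(0,d\rho)\le\frac{d^2}{2n}\sum_{i,j}\iint\psi(\lambda^2uv\,\Gamma_{ij})\,\rho(du)\rho(dv).
\]
For $|c|\le1$, the series for $\psi$ shows that $\psi(cx)\le c^2\psi(x)-(c^2-c^4)x^4/12$. We use this with $c=\lambda\Gamma_{ij}$ and $x=\lambda uv$, and we keep the negative term only for $i=j$. With $z=\int u^4\rho(du)$, we obtain
\[
F(0,d\rho)-\frac d2\Psi(\rho,\rho)\le\frac d2(d\lambda^2B_n-1)\Psi(\rho,\rho)-\frac{d^2\lambda^6(1-\lambda^2)}{24}z^2 .
\]
Since $\psi(x)\le x^2$, we have $0\le\Psi(\rho,\rho)\le\lambda^2(\int u^2\rho(du))^2\le\lambda^2z$. Maximizing over $z$ and using \eqref{eq:Lambda} proves \eqref{eq:quad}, for every $d>0$.

Now suppose that $d\lambda^2B^+\le1$. Then $B_n$ is bounded, so A1 holds by Lemma~\ref{lem:newman}. For every $\delta>0$ we have $(d+\delta)\lambda^2B^+-1\le\delta/d$. By \eqref{eq:gain} and \eqref{eq:quad},
\[
\limsup_n\mathcal G_n\le\frac{9\,\delta}{d^2\lambda^4(1-\lambda^2)} .
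\]
Letting $\delta\to0$ gives $\mathcal G_n\to0$. Every estimator then satisfies $\E(\hat\sigma\cdot\sigma/n)^2\le\sqrt{\mathcal G_n}\to0$.

\medskip
\emph{Proof of $ii)$.} By the definition of $B^-$, there are $L$, $\delta_0>0$ and symmetric sets $E_n$, with at most $L$ pairs in each row, such that the matrix $R_{ij}=\Gamma_{ij}\mathbf 1_{(i,j)\in E_n}$ satisfies $d\lambda^2B_R\ge1+\delta_0$ for $n$ large. Here $B_R=\|R\|_2^2/n$.

The variable $\kappa=\sigma^\top R\sigma/n$ has mean $B_R$ and is at most $L$. So for any $0<\delta<1/(d\lambda^2)$, the event $\{\kappa\ge B_R-\delta\}$ has probability at least $\delta/(L+\delta)$. On this event $\kappa>0$, and
\[
d\lambda^2\kappa^2\ge d\lambda^2B_R^2-2d\lambda^2L\delta\ge B_R+\frac{\delta_0}{d\lambda^2}-2d\lambda^2L\delta .
\]
For $\delta$ small, the right-hand side is at least $B_R+2\varepsilon$ with $\varepsilon=\delta_0/(4d\lambda^2)$. Theorem~\ref{thm:algo}, applied conditionally on $\sigma$, gives $\E|\hat\sigma\cdot\sigma|\ge cn\delta/(L+\delta)$. This is weak recovery. \qed

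\section{Correlation and Concentration Inequalities}\label{app:tools}

Consider an Ising model with nonnegative couplings on a finite set $V$. For an external field $g:V\to[-\infty,\infty]$, let $\langle\cdot\rangle_g$ be the mean under the measure proportional to $\exp(\sum J_{xy}\sigma_x\sigma_y+\sum g(x)\sigma_x)$. An infinite field fixes the corresponding spin.

\medskip
{\bf FKG inequality} \cite{FV}. For every $g$, two increasing functions of the spins have nonnegative covariance under $\langle\cdot\rangle_g$.

\medskip
{\bf Ding--Song--Sun inequality} \cite[Theorem 1.1]{DSS}. Let $g:V\to[-\infty,\infty]$ and $g':V\to[0,\infty]$ satisfy $\min(|g(x)|,g'(x))<\infty$ for all $x$. Then, for every $o\in V$,
\begin{equation}\label{eq:dss}
\langle\sigma_o\rangle_{g+g'}-\langle\sigma_o\rangle_{g-g'}\le\langle\sigma_o\rangle_{g'}-\langle\sigma_o\rangle_{-g'} .
\end{equation}

\medskip
{\bf Poincar\'e inequality} \cite[Chapter 18]{LP}. If $\Pi$ is a Poisson process with intensity $\omega$ and $G(\Pi)$ is square integrable, then
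\begin{equation}\label{eq:poincare}
\Var G(\Pi)\le\int\E\big[(G(\Pi+\delta_x)-G(\Pi))^2\big]\,\omega(dx).
\end{equation}

\end{document}
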